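\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathcal E}
\newcommand{\M}{\mathcal M}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\bk}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{The Three-Quarters Law for Direction Recovery:\\ Optimal Classification without a Margin Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose the conditional expectation of a binary label is an unknown nondecreasing function of a linear index, and that the labels carry a fixed amount of signal. We show that, under every isotropic log-concave feature distribution in dimension $d$, the minimax excess classification risk from $n$ observations has exact order $(d/n)^{3/4}$ when the decision boundary passes through the origin. With an unknown threshold it has order $(d/n)^{3/4}+n^{-1/2}$. No margin or smoothness condition is imposed. Both rates are attained in nearly linear time by an estimator that targets the direction and knows neither the link nor the feature distribution. For every odd S-shaped link bounded away from $\pm1$, the estimator also matches, up to logarithms, an oracle that knows both. In contrast, convex surrogate minimization and exact minimization of the training error cannot guarantee an exponent above $1/2$, even for Gaussian features.
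\end{abstract}

\section{Introduction}

A linear classifier is determined by a direction. \citet{VL} build on this observation and argue that classification procedures should be designed and analyzed as estimators of that direction. For rotation invariant features they show that convex surrogate minimization finds the correct axis, whatever the link between the index and the label. If the conditional expectation is also linear, they obtain excess risk of order $1/n$ without imposing a margin condition. Their simulations show that surrogates can converge to the wrong direction when the link is nonlinear and the features are uniform on a square. They close by calling for algorithms aimed at the direction itself.

This leaves a basic question open. If we know only that the label probability increases along some direction, how well can we classify, and does aiming at the direction do better than minimizing a loss? To our knowledge the best guarantee available in this model, even for Gaussian features, is the rate $\sqrt{d/n}$ that halfspaces enjoy with no model at all.

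We show that the answer is $(d/n)^{3/4}$, for every isotropic log-concave feature distribution. The exponent comes from two sources of information. Observations far from the decision boundary locate the direction to within an angle $\theta\approx\sqrt{d/n}$, because all level sets of the conditional expectation are parallel. About $n\theta$ observations fall in the wedge that remains in doubt. If the labels there have bias $h$, these observations shrink the wedge further unless $n\theta h^2\lesssim d$. In that case a mistake on the whole wedge costs only
\[
\theta h\lesssim\sqrt{\theta d/n}\approx(d/n)^{3/4}.
\]

Each standard method misses one of these sources. A convex surrogate cannot concentrate on the wedge, and the training error ignores points far from the boundary. Our estimator uses both. It compares observations with nearly equal fitted index, which removes the bias caused by asymmetric features, and it gives extra weight to comparisons near the boundary.

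\subsection{Outline}

Section 2 relates excess risk to error in direction, proves the lower bounds, and states the main theorem. Section 3 defines the estimator, proves that it attains these bounds, and shows that loss minimization does not. Section 4 applies the analysis to individual links and to rotation invariant features. The longer proofs are in the appendix.

\subsection{Related Work}

Uniform rates faster than $n^{-1/2}$ usually come from a margin condition \citep{MT,MN,AT}; see \citet{MBR} for linear rules in growing dimension. Our model satisfies no such condition uniformly, since the link may be arbitrarily close to zero on a set of constant probability. \citet{Yang} shows that classification and regression have the same minimax rate for many function classes, and notes monotone functions as an exception.

Consistency of convex surrogates up to scale under symmetric designs goes back at least to \citet{LD}. \citet{PVY} give angular error $\sqrt{d/n}$ for Gaussian features, and \citet{LLSW} give recent conditions under which surrogates identify the Bayes direction. For smooth links, root-$n$ estimators are known under general designs \citep{KS,BGH}. An angular error of $\sqrt{d/n}$ guarantees only excess risk $\sqrt{d/n}$ when the link may jump. \citet{HM} study direction estimation for the logistic link, while \citet{KKKS} and \citet{WZDD} learn monotone index models in square loss. None of these works determines the minimax classification risk.

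Several of our tools have precedents. Kernel-weighted pairwise differences appear in \citet{AP}, and our statistic is a weighted form of the usual semiparametric score for index models. Focusing on a shrinking band is the localization technique of \citet{BBZ} and \citet{ABL}. Normalized steps of geometrically decreasing length are analyzed by \citet{Goffin}. The angular rates for power links in Section 4 are those of cusp estimation \citep{IH}. Our contribution is the minimax rate, together with an estimator that attains it without knowing the link or the design.

\section{Characterizing Excess Classification Risk}

\subsection{Setting}

We observe $n$ independent copies of $(X,Y)\in\R^d\times\{-1,1\}$, where $n\ge d\ge2$ and
\[
f^*(X)=\E[Y|X]=u(S),\qquad S=\bk{\beta^*}{X}.
\]
Here $\beta^*$ is a unit vector and the link $u:\R\to[-1,1]$ is nondecreasing. We write $\nu$ for its Stieltjes measure, so $\nu(\R)\le2$. The excess risk of a classifier $s$ is
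\[
\Ex(s)=\PP(s(X)\ne Y)-\PP(\sign f^*(X)\ne Y)=\E\big[|f^*|\,\one\{s\ne\sign f^*\}\big].
\]
We write $\Ex(w,b)$ when $s(x)=\sign(\bk wx-b)$. The two constant classifiers have excess risks $\E f^*_+$ and $\E f^*_-$. Our only signal assumption is that the Bayes rule beats both.

\begin{definition}
Fix $\gamma\in(0,1/30]$. The model $\M_\gamma$ consists of the pairs $(\beta^*,u)$ with $\min(\E f^*_+,\E f^*_-)\ge\gamma$. For such a pair, fix $b^*$ with $(s-b^*)u(s)\ge0$ for all $s$. The submodel $\M^0_\gamma$ consists of the pairs for which we can take $b^*=0$.
\end{definition}

\begin{definition}
The law of $X$ is \emph{regular} if it has mean zero and identity covariance, and its projections onto subspaces of dimension at most three have log-concave densities.
\end{definition}

We assume regularity throughout. Every isotropic log-concave law is regular. Identity covariance is a normalization, since both models are invariant under invertible linear maps. Put
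\[
\ep=d/n,\qquad \ell=\log(e/\ep).
\]
The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\gamma$ and may change from line to line.

We use the following standard facts \citep{LV,KiS}. An isotropic log-concave density $p$ in dimension at most three satisfies
\begin{equation}\label{eq:density}
p(\xi)\le Ce^{-c|\xi|}\ \text{ for all }\xi,\qquad p(\xi)\ge c\ \text{ for }|\xi|\le c,
\end{equation}
with universal constants. In dimension one, $p\le1$ and each half-line from the origin has probability at least $1/e$.

Let $I_\eta$ be the set of $t$ with $\PP(S\le t)\in[\eta,1-\eta]$. In $\M_\gamma$ we have
\begin{equation}\label{eq:bulk}
0\in I_\gamma,\qquad b^*\in I_\gamma,\qquad \nu(I_{\gamma/2})\ge\gamma.
\end{equation}
The second claim holds because $\PP(S\ge b^*)\ge\E f_+^*$ and $\PP(S\le b^*)\ge\E f_-^*$. For the third, $\E f^*_+\ge\gamma$ forces $u\ge\gamma/2$ at the right endpoint of $I_{\gamma/2}$, and likewise $u\le-\gamma/2$ at the left endpoint.

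\subsection{Finding the cost of an error in direction}

\citet{VL} bound excess risk by the $L^2$ angle between a predictor and $f^*$. When the link is nonlinear, this angle does not vanish even for the linear predictor with the correct direction. We use instead the distance $\theta=\|w-\beta^*\|$ between unit vectors, which is within a factor $\pi/2$ of their Euclidean angle. Its cost depends on how much the link rises near the boundary, as measured by
\[
H(\theta)=\int\Big(1+\frac{|t-b^*|}{\theta}\Big)^{-3}\nu(dt).
\]
Note that $H\le2$ and $H(A\theta)\le A^3H(\theta)$ for $A\ge1$.

\begin{lemma}\label{lem:cost}
If $w$ is a unit vector with $\|w-\beta^*\|\le\theta$, then $\Ex(w,b^*)\lesssim\theta H(\theta)$.
\end{lemma}

\begin{proof}
Let $\xi$ be the projection of $X$ onto a plane containing $w$ and $\beta^*$. Where the rules $(w,b^*)$ and $(\beta^*,b^*)$ disagree, $|S-b^*|\le\theta|\xi|$. Also $|u(S)|\le\nu\{t:|t-b^*|\le|S-b^*|\}$. Hence
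\[
\Ex(w,b^*)\le\int\PP\big(|t-b^*|\le|S-b^*|\le\theta|\xi|\big)\,\nu(dt).
\]
The event meets the shell $j-1\le|\xi|<j$ only if $j\ge|t-b^*|/\theta$, and then in area at most $4\theta j^2$. By \eqref{eq:density}, its probability is $\lesssim\theta e^{-c|t-b^*|/\theta}$.
\end{proof}

\subsection{The exponent three-quarters: a first example}

A link is hard when nearby directions are difficult to tell apart but costly to confuse.

\begin{lemma}\label{lem:fano}
Let $u$ be odd with $|u|\le1-\gamma$, and let $\theta\in(0,1]$. Suppose that
\[
\E\big(u(\bk\beta X)-u(\bk{\beta'}X)\big)^2\le\gamma\ep/6
\]
for all unit vectors with $\|\beta-\beta'\|\le3\theta$. Then every procedure, even one that knows $u$ and the law of $X$, has expected excess risk $\gtrsim\theta\,u(c\theta)$ for some $\beta^*$.
\end{lemma}

\textit{Proof in appendix.}

\medskip
Now add a small jump to a ramp:
\[
u(s)=\tfrac14\sqrt\theta\,\sign s+\tfrac12\sign(s)\min(|s|,1).
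\]
The one-dimensional facts above give
\begin{equation}\label{eq:ramp}
\E\min(S_\pm,1)\ge\int_0^{1/e}(1/e-t)\,dt>1/15,
\end{equation}
so $(\beta^*,u)\in\M^0_\gamma$ for every $\beta^*$. Directions within $3\theta$ of each other disagree in sign with probability $\lesssim\theta$, by Lemma \ref{lem:cost} applied to the sign link. The jump and the ramp therefore each contribute $\lesssim\theta^2$ to the mean square in Lemma \ref{lem:fano}. We may take $\theta=c\sqrt\ep$, and the lemma gives the lower bound $\theta^{3/2}\asymp\ep^{3/4}$.

An unknown threshold costs a further $n^{-1/2}$. Split the line into three intervals of equal probability under $S$, and let $u$ take the values $-\frac12$, $\pm c/\sqrt n$ and $\frac12$ on them. Both choices belong to $\M_\gamma$. The two sample laws have Kullback--Leibler divergence $\lesssim c^2$, while the two excess risks of any classifier sum to at least $c/(3\sqrt n)$. Le Cam's two-point inequality gives the claim.

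\subsection{The general rate}

Our main result says that no monotone link is harder than these examples.

\begin{theorem}\label{thm:main}
For every regular law of $X$ and all $n\ge d\ge2$,
\begin{align}
\inf_{\hat s}\sup_{\M^0_\gamma}\E\,\Ex(\hat s)&\asymp(d/n)^{3/4},\label{eq:known}\\
\inf_{\hat s}\sup_{\M_\gamma}\E\,\Ex(\hat s)&\asymp(d/n)^{3/4}+n^{-1/2}.\label{eq:unknown}
\end{align}
The infima range over all procedures, including those that know the law of $X$. The upper bounds are attained by linear classifiers computed from the sample and $\gamma$ alone, in $O(nd+n\log n)$ arithmetic operations.
\end{theorem}

We have just proved the lower bounds. The next section proves the upper bounds.

\section{Relationship between the learning procedure and $\theta$}

\subsection{Defining the estimator}

Suppose two observations have nearly the same index along the current estimate $z$. Any systematic difference between their labels is then mostly due to the part of $\beta^*$ that $z$ misses. Monotonicity ensures that
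\[
\E\big[(Y-Y')\bk{\beta^*}{X-X'}\,\big|\,X,X'\big]\ge0,
\]
whatever the distribution of the features. This suggests the following update.

\begin{definition}
Fix a constant $\kappa\in(0,1/4]$. A \emph{step} from a unit vector $z$, with radius $r$ and center $b$, uses $N\ge2$ fresh observations. Put $T_i=\bk z{X_i}$ and $\rho=\kappa r$, let $\Pi$ be the projection onto $z^\perp$, and compute
\begin{align*}
\omega(t)&=1+\frac{\sqrt r}{r+|t-b|}+\frac1{\sqrt{\ell\,(r+|t-b|)}},\\
\hat g&=\frac1{N(N-1)\rho}\sum_{i\ne j}\omega(T_i)\,\one\{|T_i-T_j|\le\rho\}\,(Y_i-Y_j)\,\Pi(X_i-X_j).
\end{align*}
The step returns the unit vector $z'$ in the direction of $z+\kappa r\,\hat g/\|\hat g\|$, or $z'=z$ if $\hat g=0$.
\end{definition}

The first term of $\omega$ uses the whole link and the second uses the wedge. The third covers intermediate scales and is needed only in Section 4. Sorting and prefix sums compute $\hat g$ in $O(Nd+N\log N)$ operations.

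Let $q=\sqrt{1-\kappa^2}$ and $r_k=\sqrt2\,q^k$. Let $k_0$ be the first index with $r_k\le\sqrt\ep$, and $K$ the first with $r_k\le\ep$, so that $K\lesssim\ell$. Put
\[
N_k=\Big\lfloor\frac n{10(1+|k-k_0|)^2}\Big\rfloor,\qquad\text{so that}\qquad\sum_kN_k\le n/4.
\]
We may assume that $\ep$ is small enough for every $N_k$ with $k<K$ to be at least two, since otherwise our upper bounds are trivial. The estimator for $\M^0_\gamma$ is as follows.
\begin{enumerate}
\item Let $z_0$ be the direction of $\sum Y_iX_i$ over the first $\lfloor n/4\rfloor$ observations.
\item For $k=0,\dots,K-1$, obtain $z_{k+1}$ from $z_k$ by a step with radius $r_k$, center $0$, and $N_k$ observations.
\item Classify by $\sign\bk{z_K}x$.
\end{enumerate}

\subsection{Studying $\theta$ under Local Differencing}

The behavior of a step is governed by a single number, $\Lambda=\int\omega\,d\nu$. By \eqref{eq:bulk}, $\Lambda\ge\gamma$.

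\begin{proposition}\label{prop:step}
Every step satisfies $\|z'-\beta^*\|\le\|z-\beta^*\|+\kappa r$. Moreover, $\kappa$ can be chosen, depending only on $\gamma$, so that the following holds throughout $\M_\gamma$. If $\ep\le r\le\sqrt2$, $\|z-\beta^*\|\le r$ and $b\in I_{\gamma/8}$, then
\[
\PP\big(\|z'-\beta^*\|>qr\big)\lesssim\min\Big\{1,\frac d{Nr^2\Lambda^2}\Big\}.
\]
\end{proposition}

\textit{Proof in appendix.}

\medskip
A step is thus likely to fail only when $\Lambda$ is small. But then the link is nearly flat at the boundary, and failure is cheap. This is why the estimator needs no stopping rule.

\subsubsection{Bounding the risk with a known threshold}

\begin{proof}[Proof of the upper bound in \eqref{eq:known}]
Since $\E S=0$, we have $\E[YS]=\int\E[S;S>t]\,\nu(dt)$. The integrand is nonnegative. It is at least $\gamma^2/8$ on $I_{\gamma/2}$, because the density of $S$ is at most one. Hence $\E[YS]\ge\gamma^3/8$, and Chebyshev's inequality gives
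\[
\PP(\|z_0-\beta^*\|>r_0)=\PP(\bk{z_0}{\beta^*}<0)\lesssim1/n.
\]

Let $F_k$ be the event that $\|z_k-\beta^*\|\le r_k$ but $\|z_{k+1}-\beta^*\|>r_{k+1}$. On $F_k$,
\[
\|z_K-\beta^*\|\le r_k+\kappa\sum_{i\ge k}r_i\lesssim r_k.
\]
If the initialization succeeds and no $F_k$ occurs, then $\|z_K-\beta^*\|\le\ep$. Lemma \ref{lem:cost} now gives
\begin{equation}\label{eq:master}
\E\,\Ex(z_K,b^*)\lesssim\ep+\sum_{k<K}r_kH(r_k)\,\PP(F_k).
\end{equation}
This inequality holds however the centers are chosen.

Let $\Lambda_k$ be the value of $\Lambda$ at step $k$. When $b=b^*=0$, the second term of $\omega$ gives $H(r_k)\le\sqrt{r_k}\,\Lambda_k$. Apply Proposition \ref{prop:step}, and use both $\min(1,x)\le\sqrt x$ and $\min(1,x)\le x$. The $k$th term of \eqref{eq:master} is at most a constant times
\begin{equation}\label{eq:term}
r_k^{3/2}\Lambda_k\min\Big\{1,\frac d{N_kr_k^2\Lambda_k^2}\Big\}
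\le\min\Big\{\sqrt{\frac{r_kd}{N_k}},\ \frac d{\gamma N_k\sqrt{r_k}}\Big\}.
\end{equation}
With $j=k-k_0$, we have $r_k\asymp\sqrt\ep\,q^j$ and $d/N_k\lesssim(1+|j|)^2\ep$. The right side of \eqref{eq:term} is therefore $\lesssim(1+|j|)^2q^{|j|/2}\ep^{3/4}$. Summing over $j$ completes the proof.
\end{proof}

\subsubsection{Bounding the risk with an unknown threshold}

When $b^*$ is unknown, we center the weight where the labels rise fastest. Fix an integer $L$ and a constant $\bar r>0$. If $r>\bar r$, take $b=0$. Otherwise use a separate batch of $N$ observations. Let $\bar Y_j$ be the average label among those with $T_i\in B_j=[jr,(j+1)r)$, or zero if there are none. Call $j$ a \emph{candidate} if the empirical distribution function of the $T_i$ at $jr$ lies in $[\gamma/2,1-\gamma/2]$. Take $b=jr$ for a candidate maximizing $\bar Y_{j+L}-\bar Y_{j-L}$, or $b=0$ if there is no candidate.

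\begin{lemma}\label{lem:center}
The constants $L$ and $\bar r$ can be chosen, depending only on $\gamma$, so that the following holds whenever $\|z-\beta^*\|\le r\le\sqrt2$. Outside an event of probability $\lesssim1/N$,
\[
b\in I_{\gamma/8}\qquad\text{and}\qquad H(r)\lesssim\sqrt r\,\Lambda+D,
\]
where $D\ge0$ is a function of this batch with $\E D\lesssim\sqrt{\log(2e/r)/(Nr)}$.
\end{lemma}

\textit{Proof in appendix.}

\begin{proof}[Proof of the upper bound in \eqref{eq:unknown}]
Run the estimator with these centers, using two batches of size $N_k$ at step $k$. Then choose $\hat b$ to minimize the training error of $\sign(\bk{z_K}x-b)$ on the remaining observations, which number at least $n/4$. Thresholds have VC dimension one, so
\[
\E\,\Ex(z_K,\hat b)\le\E\,\Ex(z_K,b^*)+Cn^{-1/2}.
\]
In \eqref{eq:master}, the exceptional events of Lemma \ref{lem:center} contribute $\lesssim\sum_k1/N_k\lesssim\ell^3/n\lesssim n^{-1/2}$. Off these events, condition on $z_k$ and on the batch that selects the center, and apply Proposition \ref{prop:step}. The contribution of $\sqrt{r_k}\Lambda_k$ is bounded by \eqref{eq:term}, whose right side is not random. The contribution of $D$ is at most a constant times
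\[
\sqrt{\frac{r_k\log(2e/r_k)}{N_k}}\,\min\Big\{1,\frac d{N_kr_k^2}\Big\}\lesssim n^{-1/2}(1+|j|)^3q^{|j|/4},
\]
which sums to $O(n^{-1/2})$.
\end{proof}

\subsection{Studying $\theta$ under Loss Minimization}

Loss minimization misses the rate \eqref{eq:known} even for Gaussian features, where convex surrogates have no directional bias.

\begin{proposition}\label{prop:loss}
Fix $d\ge2$ and let $X\sim N(0,I_d)$.
\begin{enumerate}
\item[(i)] Let $\phi$ be convex and differentiable at zero, with $\phi'(0)<0$ and $0\le\phi(t)\le Ae^{A|t|}$ for some $A$. Let $R\in(0,\infty]$, and let $\hat w$ minimize $\sum_i\phi(Y_i\bk w{X_i})$ over $\|w\|\le R$ whenever a minimizer exists. For the link $u=\frac12\sign$,
\[
\liminf_{n\to\infty}\sqrt{n/d}\;\E\,\Ex(\hat w,0)\ge c,
\]
where $c>0$ is universal.
\item[(ii)] For every large $n$ there is a member of $\M^0_\gamma$ under which, with probability at least $1/4$, some unit vector minimizing the number of training errors has excess risk at least $c\,n^{-1/2}(\log n)^{-1/4}$.
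\end{enumerate}
\end{proposition}

\textit{Proof in appendix.}

\medskip
Part (i) covers the square, logistic, hinge and exponential losses. Part (ii) shows that removing the convex relaxation does not close the gap.

\section{Application}

\subsection{The link is S-shaped}

Theorem \ref{thm:main} describes the hardest link. The same estimator adapts to easier ones. Call $u$ \emph{S-shaped} if it is odd, nondecreasing, and concave on $(0,\infty)$; a jump at zero is allowed. Then $u(s)/s$ is nonincreasing on $(0,\infty)$. If $u(1)\ge15\gamma$, then \eqref{eq:ramp} shows that $(\beta^*,u)\in\M^0_\gamma$ for every $\beta^*$. Define
\[
J(\theta)=\theta^2\sup_{\sigma\ge\theta}\frac{u(\sigma)^2}{\sigma}.
\]
For $\lambda\ge1$ we have $\lambda J(\theta)\le J(\lambda\theta)\le\lambda^2J(\theta)$. Hence there is a unique $\theta_u$ with $J(\theta_u)=\ep$.

\begin{theorem}\label{thm:oracle}
Let $u$ be S-shaped with $u(1)\ge15\gamma$. For every $\beta^*$, the estimator of Section 3.1 satisfies
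\[
\E\,\Ex(z_K,0)\lesssim\ell^4\,\theta_u\,u(\theta_u).
\]
If also $|u|\le1-\gamma$, then every procedure, even one that knows $u$ and the law of $X$, has expected excess risk $\gtrsim\ell^{-2}\,\theta_u\,u(\theta_u)$ for some $\beta^*$.
\end{theorem}

\textit{Proof in appendix.}

\medskip
For example, let $u(s)=\frac12\sign(s)\min(|s|,1)^a$ with $a\in[0,1]$. Up to logarithms, the optimal risk is
\[
(d/n)^{(1+a)/\min(1+2a,\,2)}.
\]
The exponent equals $1$ for a jump ($a=0$) and for a ramp ($a=1$). It reaches its minimum of $3/4$ at the square-root link. These links satisfy the margin condition $\PP(|f^*|\le t)\lesssim t^{1/a}$ for $a>0$, which by itself gives the exponent $(1+a)/(1+2a)$. Direction recovery improves on that exponent whenever $a>1/2$.

For a Lipschitz S-shaped link, the upper bound is $d/n$ up to logarithms and a factor depending on the Lipschitz constant. This covers the logistic link with features uniform on a square, the design in which \citet{VL} saw surrogate minimization fail to converge.

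\subsection{The features are rotation invariant}

For $d\ge5$, the upper bound in \eqref{eq:known} holds for every rotation invariant law with $\PP(X=0)=0$, with no moment assumption. Replace $X$ by $\tilde X=\sqrt d\,X/\|X\|$. This vector is isotropic, and its three-dimensional projections have density proportional to $(1-|\xi|^2/d)^{(d-5)/2}$ on a ball, so its law is regular. Since $\|X\|$ is independent of $\tilde X$, the new link is $\tilde u(s)=\E\,u(\|X\|s/\sqrt d)$. It is nondecreasing and changes sign at zero. The quantities $\E f^*_\pm$ and $\Ex(w,0)$ are unchanged, so Theorem \ref{thm:main} applies.

\section{Conclusion}

In the monotone index model with log-concave features, fast classification rates require neither a margin condition nor a smooth link. The optimal exponent is $3/4$. A procedure built to recover the direction attains it, while minimizing a convex surrogate or the training error does not. Our constants depend on the signal level $\gamma$, and we have not determined their sharp behavior as $\gamma\to0$. It also remains open how far Theorem \ref{thm:oracle} extends beyond S-shaped links.

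\section{Appendix}

\subsection{Proof of Lemma \ref{lem:fano}}

\begin{proof}
A volume argument gives at least $2^{d-1}$ points $v$ in the unit ball of $\R^{d-1}$ at mutual distance at least $1/2$. The unit vectors $(\sqrt{1-\theta^2|v|^2},\,\theta v)$ have mutual distances in $[\theta/2,3\theta]$.

The divergence between labels with means $a$ and $a'$ is at most $(a-a')^2/(1-a'^2)$, and here $1-a'^2\ge\gamma$. The sample laws therefore have pairwise divergences at most $d/6\le\frac12\log2^{d-1}$. We use Fano's inequality in the form of \citet{Birge}: if $M\ge2$ laws have pairwise divergences at most $\frac12\log M$, then every test errs with probability at least $1/7$ under one of them.

Take two of these directions $\beta,\beta'$, at distance $\delta$. In suitable orthonormal coordinates their indices are $a\xi_1\pm\delta\xi_2/2$, with $0\le a\le1$. Let $c$ be the radius in \eqref{eq:density}, and consider the rectangle
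\[
|\xi_1|\le c\delta/16,\qquad c/4\le\xi_2\le c/2.
\]
It has probability $\gtrsim\theta$. On it the two indices have opposite signs and absolute values at least $c\theta/32$. The excess risks of any classifier under $\beta$ and $\beta'$ thus sum to $\gtrsim\theta u(c\theta/32)$. Now apply Fano's inequality to the test that selects the direction under which the given classifier has least excess risk.
\end{proof}

\subsection{Proof of Proposition \ref{prop:step}}

We first extend the lower bound in \eqref{eq:density} away from the origin.

\begin{lemma}\label{lem:disc}
Let $p$ be an isotropic log-concave density on the plane, and suppose a line leaves probability at least $\eta$ on each side. There is $a=a(\eta)\in(0,1]$ such that $p\ge a$ on a disc of radius $a$ whose center lies on the line, within distance $1/a$ of the origin.
\end{lemma}

\begin{proof}
Write the line as $\{\xi_1=t\}$ with $t\ge0$. By \eqref{eq:density}, for a small $\delta=\delta(\eta)$ the convex set $\{p\ge\delta\}$ has probability at least $1-\eta/2$. It contains the disc of radius $c$ about the origin and lies in the concentric disc of some radius $R(\eta)$. Its part in $\{\xi_1\ge t\}$ has probability at least $\eta/2$. Since the marginal density is at most one, this part contains a point $\zeta$ with $\zeta_1\ge t+\eta/4$. Put $\lambda=t/\zeta_1$. By convexity the set contains the disc about $\lambda\zeta$ of radius $(1-\lambda)c\ge c\eta/(4R(\eta))$.
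\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:step}]
Put $e=\hat g/\|\hat g\|$. Since $e\perp z$, normalizing $z+\kappa re$ projects it onto the unit ball. Hence
\begin{equation}\label{eq:proj}
\|z'-\beta^*\|\le\|z+\kappa re-\beta^*\|.
\end{equation}
This proves the first claim. It also proves the second when $\|z-\beta^*\|<r/2$, because $1/2+\kappa\le q$.

Assume from now on that $r/2\le\|z-\beta^*\|\le r$. The angle $\alpha$ between $z$ and $\beta^*$ is then at most $\pi/2$, and $r/3\le\sin\alpha\le r$. Directly from its definition, and because $r\ge\ep$, the weight satisfies
\begin{equation}\label{eq:weight}
\omega(t)\le\Big(1+\frac{|t-t'|}r\Big)\omega(t'),\qquad\int\omega(t)^2e^{-c|t|}\,dt\lesssim1.
\end{equation}

Let $X'$ be an independent copy of $X$. Write $T=\bk zX$, and define $T'$ and $S'$ from $X'$ in the same way. For a function $h$ of $(X,X')$, put
\[
A_t(h)=\rho^{-1}\,\E\big[\omega(T)\,h\,;\ |T-T'|\le\rho,\ t\text{ lies between }S\text{ and }S'\big].
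\]
The constants in Steps 1--3 do not depend on $\kappa$.

\emph{Step 1. For every unit vector $v$ and every $t$, $A_t(1+|\bk v{X-X'}|)\lesssim r\,\omega(t)$.}

Let $\xi,\xi'$ be the projections of $X,X'$ onto the span of $z,\beta^*,v$. Consider the part of the event on which $j-1\le\max(|\xi|,|\xi'|)<j$. There both $S$ and $S'$ are within $(j+1)r$ of $T$, and hence so is $t$. This part has Lebesgue measure at most $2(j+1)r\cdot2\rho\cdot(2j)^4$. On it the joint density is $\lesssim e^{-cj}$, and by \eqref{eq:weight} the integrand is at most $(j+2)(1+2j)\,\omega(t)$. Summing over $j\ge1$ gives the claim.

\emph{Step 2. If $t\in I_{\gamma/16}$ and $\kappa$ is small, then $A_t(|S-S'|)\gtrsim r^2\omega(t)$.}

Use orthonormal coordinates $(T,V)$ on the span of $z$ and $\beta^*$, so that $S=T\cos\alpha+V\sin\alpha$. Take the disc of Lemma \ref{lem:disc} on the line $S=t$, with center $(T_0,V_0)$ and radius $a$. Suppose $\kappa\le a/48$, and consider the pairs with
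\[
|T-T_0|\le\frac{ar}{48},\qquad|T'-T|\le\rho,\qquad V-V_0\in\Big[\frac a4,\frac a2\Big],\qquad V_0-V'\in\Big[\frac a4,\frac a2\Big].
\]
Both points lie in the disc, so these pairs have probability $\gtrsim r\rho$. They satisfy $S-t\ge ar/24$ and $t-S'\ge ar/24$. Finally $|T_0-t|\le r/a$, so $\omega(T)\gtrsim\omega(t)$ by \eqref{eq:weight}.

\emph{Step 3. The mean $G=\E\hat g$ satisfies $\|G\|\le C_1r\Lambda$ and $\bk G{\beta^*}\ge c_1r^2\Lambda$.}

Almost surely, $|u(S)-u(S')|$ is the $\nu$-measure of the interval between $S$ and $S'$. The first bound thus follows by integrating Step 1 against $\nu$. For the second, note that
\[
\bk{\Pi(X-X')}{\beta^*}=(S-S')-(T-T')\cos\alpha.
\]
By monotonicity of $u$ and Steps 1 and 2,
\[
\bk G{\beta^*}\ge\int\big[A_t(|S-S'|)-\rho A_t(1)\big]\nu(dt)\ge cr^2\int_{I_{\gamma/16}}\omega\,d\nu-C\kappa r^2\Lambda.
\]
Since $b\in I_{\gamma/8}$, every point outside $I_{\gamma/16}$ is at distance at least $\gamma/16$ from $b$, and so $\omega\lesssim1$ there. The integral over $I_{\gamma/16}$ is at least $\gamma$ by \eqref{eq:bulk}. It is therefore $\gtrsim\Lambda$, and the second bound follows for small $\kappa$.

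\emph{Step 4. Contraction.}

Suppose $\|\hat g-G\|\le c_1r\Lambda/2$. Since $\|\Pi\beta^*\|\le r$, we get $\bk{\hat g}{\beta^*}\ge c_1r^2\Lambda/2$. Hence $\bk e{\beta^*}\ge c_2r$, where $c_2=c_1/(2C_1+c_1)$. Fix $\kappa\le c_2$, small enough for Steps 2 and 3. By \eqref{eq:proj},
\[
\|z'-\beta^*\|^2\le r^2-2\kappa c_2r^2+\kappa^2r^2\le q^2r^2.
\]

\emph{Step 5. Variance.}

Fix a unit vector $v\perp z$ and put $W=\bk vX$. Then $\bk v{\hat g}$ is a U-statistic whose kernel $h$ satisfies
\[
|h|\le2\rho^{-1}\omega(T)\,\one\{|T-T'|\le\rho\}\,(|W|+|W'|).
\]
By \eqref{eq:density} and \eqref{eq:weight}, $\E h^2\lesssim1/\rho$. For the same reasons, the conditional mean of $|h|$ given the first observation is $\lesssim\omega(T)(1+|W|)$, and given the second it is $\lesssim\omega(T')(1+|W'|)$. Both have second moment $\lesssim1$. Hoeffding's variance formula, summed over an orthonormal basis of $z^\perp$, gives
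\[
\E\|\hat g-G\|^2\lesssim\frac dN\Big(1+\frac1{Nr}\Big).
\]
If $Nr\ge1$, Chebyshev's inequality and Step 4 finish the proof. If $Nr<1$, the claimed bound is trivial, because $r\Lambda^2\lesssim1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:center}}

\begin{proof}
If $r>\bar r$, take $D=0$; then $H(r)\le2\lesssim\sqrt r\Lambda$. So let $r\le\bar r$. We first fix $L$ as described below, and then take $\bar r$ so small that $\sqrt{\bar r}+\bar r$ and $(L+1)\bar r$ are at most $\gamma/16$.

\emph{Candidates.} Put $T=\bk zX$. Since $\PP(|S-T|>\sqrt r)\le r$ and the densities are at most one, the distribution functions of $S$ and $T$ differ by at most $\gamma/16$. By the Dvoretzky--Kiefer--Wolfowitz inequality, outside an event of probability $\lesssim1/N$ the empirical distribution function of $T$ is uniformly within $\gamma/8$ of the distribution function of $S$. Then every candidate has $jr\in I_{\gamma/4}$, and every $j$ with $|jr-b^*|\le\gamma/4$ is a candidate.

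\emph{Cell averages.} Consider the cells $B_i$ with $|i-j|\le L$ for some $j$ with $jr\in I_{\gamma/4}$. They lie between the $\gamma/8$ and $1-\gamma/8$ quantiles of $T$, where the density of $T$ is $\gtrsim1$ by Lemma \ref{lem:disc}. Each thus has probability $\gtrsim r$, and there are $\lesssim1/r$ of them. Let $m_i=\E[Y\mid T\in B_i]$, and let $D$ be the maximum of $|\bar Y_i-m_i|$ over these cells. Hoeffding's inequality, averaged over the binomial cell count, gives
\[
\PP(|\bar Y_i-m_i|>x)\le2e^{-cNrx^2}.
\]
A union bound gives the stated bound on $\E D$.

\emph{Increments.} Let $\xi$ be the projection of $X$ onto a plane containing $z$ and $\beta^*$. On $\{T\in B_i\}$ we have $|S-ir|\le r(1+|\xi|)$. For the cells above, \eqref{eq:density} therefore gives
\[
\PP\big(|S-ir|>xr\mid T\in B_i\big)\le Ce^{-cx},
\]
with constants that do not depend on $L$. For $jr\in I_{\gamma/4}$, write
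\[
m_{j+L}-m_{j-L}=\int\pi_j\,d\nu,\qquad\pi_j(t)=\PP(S>t\mid T\in B_{j+L})-\PP(S>t\mid T\in B_{j-L}).
\]
With $x=|t-jr|/r$, the tail bound yields
\begin{equation}\label{eq:pi}
-Ce^{-c(L+x)}\le\pi_j(t)\le Ce^{c(L-x)},\qquad\text{and}\qquad\pi_j\ge1-Ce^{-cL}\ \text{ on }B_j.
\end{equation}

\emph{Comparison.} Let $i$ maximize $\nu(B_j)/(1+|jr-b^*|/r)$ over all integers $j$, and call the maximum $M$. Then
\[
H(r)\lesssim M\le\nu(B_i),\qquad\nu(B_j)\le(1+|j-i|)\,\nu(B_i)\ \text{ for all }j.
\]
If $i$ is not a candidate, then $|ir-b^*|>\gamma/4$, so $M\lesssim r\lesssim\sqrt r\Lambda$. Otherwise the lower bounds in \eqref{eq:pi} give
\[
m_{i+L}-m_{i-L}\ge(1-Ce^{-cL})\,\nu(B_i)\ge M/2
\]
for a large enough constant $L$, which we now fix. For the selected center $b=jr$, the upper bound in \eqref{eq:pi} gives
\[
M/2\le m_{j+L}-m_{j-L}+4D\lesssim\int e^{-c|t-b|/r}\,\nu(dt)+D\lesssim\sqrt r\,\Lambda+D.\qedhere
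\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:loss}}

\begin{proof}[Proof of (i)]
Write $Z=YX=U\beta^*+W$, where $W$ is standard Gaussian on $(\beta^*)^\perp$ and independent of $U$. The density of $Z$ relative to $N(0,I_d)$ lies in $[1/2,3/2]$.

The risk $F(w)=\E\phi(\bk wZ)$ is coercive, because $\phi\ge0$ and $\phi(t)\to\infty$ as $t\to-\infty$. It is strictly convex, because $Z$ has a positive density and our assumptions prevent $\phi$ from being affine on both half-lines. By symmetry its constrained minimizer is $a\beta^*$, and $a>0$ since $\phi'(0)\E U<0$. By convexity, $\hat w$ exists with probability tending to one and $\hat w\to a\beta^*$ in probability.

Let $\phi'$ denote the right derivative, and put $\tau^2=\E\phi'(aU)^2>0$. Almost surely, any $w$ places at most $d$ observations at the countably many kinks of $\phi$. The optimality conditions therefore give a multiplier $\lambda\ge0$ with
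\[
\frac1n\sum_i\phi'(\bk{\hat w}{Z_i})Z_i+\lambda\hat w=o_P(n^{-1/2}).
\]
For $w$ near $a\beta^*$, the coordinates of $\phi'(\bk wZ)Z$ form VC-subgraph classes with a square-integrable envelope, and they are $L^2$-continuous at $a\beta^*$. Stochastic equicontinuity \citep[Lemma 19.24]{vdV} gives
\[
\nabla F(\hat w)+\lambda\hat w=-\frac1n\sum_i\big(\phi'(aU_i)Z_i-\E[\phi'(aU)Z]\big)+o_P(n^{-1/2}).
\]
The component along $\beta^*$ and the Cauchy--Schwarz inequality show that $\lambda\le\tau/a+o_P(1)$.

Let $v$ be the component of $w$ orthogonal to $\beta^*$. By Stein's identity, the orthogonal component of $\nabla F(w)$ is $k(w)v$, where $k(w)$ is the integral of the density of $\bk wZ$ against $d\phi'$. With $\zeta\sim N(0,1)$, as $w\to a\beta^*$,
\[
0\le k(w)\le\frac32\,\frac{\E[\zeta\,\phi'(\|w\|\zeta)]}{\|w\|}\le\frac{3\sqrt2}2\,\frac\tau a+o(1).
\]
Hence $k(\hat w)+\lambda\le4\tau/a$ with probability tending to one, and
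\[
\frac{\sqrt n\,\|\hat v\|}a\ge\frac1{4\tau}\Big\|\frac1{\sqrt n}\sum_i\phi'(aU_i)W_i\Big\|-o_P(1).
\]
The right side converges in law to one quarter of the length of a standard Gaussian vector in $\R^{d-1}$. The excess risk equals the angle between $\hat w$ and $\beta^*$ divided by $2\pi$, so it is at least $\|\hat v\|/(2\pi\|\hat w\|)$. Fatou's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of (ii)]
Put $\theta=1/(8\sqrt{\log n})$ and $h=c(n\theta)^{-1/2}$. Let $u(s)=h\sign s$ for $|s|\le1$, and $u(s)=\frac12\sign s$ otherwise. Then $\E f^*_\pm\ge\frac12\PP(S>1)\ge\gamma$. Choose unit vectors $\beta_1,\beta_2$ at distance $\theta$, and let $\mathcal C$ be the cap of radius $2\theta$ about $\beta_1$.

Let $Q$ be the set of $x$ with $\|x\|\le2\sqrt{\log n}$ that are not classified alike by all $w\in\mathcal C$. For $x\in Q$ we have $|\bk{\beta_j}x|\le4\theta\|x\|\le1$. The censored samples $(X_i,Y_i\one\{X_i\in Q\})_{i\le n}$ under $\beta_1$ and $\beta_2$ thus have divergence $\lesssim n\theta h^2=c^2$. For small $c$, their total variation distance is at most $1/4$.

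With probability tending to one, $\max_i\|X_i\|\le2\sqrt{\log n}$. The censored sample then determines the minimizers of training error within $\mathcal C$. So for some $j$, the probability under $\beta_j$ that all these minimizers are at distance less than $\theta/2$ from $\beta_j$ is at most $5/8+o(1)$. If all global minimizers are that close to $\beta_j$, they coincide with the minimizers within $\mathcal C$. Hence, with probability at least $1/4$, some global minimizer is at distance at least $\theta/2$ from $\beta_j$. Its excess risk is at least $h\theta/(2\pi)\asymp n^{-1/2}(\log n)^{-1/4}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle}}

\begin{proof}
We first check that
\begin{equation}\label{eq:ratio}
\frac{J(\theta)}{\theta u(\theta)}=\sup_{\sigma\ge\theta}\frac{\theta\,u(\sigma)^2}{\sigma\,u(\theta)}
\end{equation}
is at most one and is nondecreasing in $\theta$. Since $s/u(s)$ is nondecreasing, the term indexed by $\sigma$ is at most $u(\sigma)\le1$. Now replace $\theta$ by some $r>\theta$. The terms with $\sigma\ge r$ can only grow. Those with $\sigma<r$ are at most $u(r)$, which is the new term with $\sigma=r$. This proves both claims. In particular $\theta_u\ge\theta_uu(\theta_u)\ge\ep$.

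\emph{Upper bound.} Concavity gives $\nu([-jr,jr])\le2j\,u(r)$ for $j\ge1$, so $H(r)\lesssim u(r)$. The third term of $\omega$ gives $\Lambda\ge2u(\sigma)/\sqrt{2\ell\sigma}$ for all $\sigma\ge r$, so $r^2\Lambda^2\ge J(r)/\ell$. Also $N_k\gtrsim n/\ell^2$. By \eqref{eq:master} and Proposition \ref{prop:step},
\[
\E\,\Ex(z_K,0)\lesssim\ep+\sum_{k<K}r_k\,u(r_k)\min\Big\{1,\frac{\ell^3\ep}{J(r_k)}\Big\}.
\]
A term with $r_k\le\theta_u$ is at most $\theta_uu(\theta_u)$. By monotonicity of \eqref{eq:ratio}, a term with $r_k>\theta_u$ is at most $\ell^3\theta_uu(\theta_u)$. There are $K\lesssim\ell$ terms.

\emph{Lower bound.} For real $s,s'$ and $\theta>0$, put $x=|s-s'|$ and $\sigma=|s|+\theta$. We claim that
\[
|u(s)-u(s')|\le6(x+\theta)\,u(\sigma)/\sigma.
\]
If $|s|\ge\max(\theta,2x)$, the slope of $u$ between $s$ and $s'$ is at most $2u(|s|)/|s|\le4u(\sigma)/\sigma$. Otherwise $\sigma\le2(x+\theta)$, and
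\[
|u(s)-u(s')|\le2u(\sigma+x)\le2(\sigma+x)\,u(\sigma)/\sigma.
\]
The claim follows in both cases.

Let $\theta\le1$ and $\|\beta-\beta'\|\le3\theta$. The two indices differ by at most $3\theta|\xi|$, where $\xi$ is the projection of $X$ onto a plane containing $\beta$ and $\beta'$. The claim and \eqref{eq:density} give
\[
\E\big(u(\bk\beta X)-u(\bk{\beta'}X)\big)^2\lesssim\theta^2\int_\theta^\infty\frac{u(\sigma)^2}{\sigma^2}\,d\sigma\le J(\theta)\log\frac1\theta+\theta^2\lesssim J(\theta)\log\frac e\theta,
\]
where the last step uses $J(\theta)\ge\theta^2u(1)^2$.

Since $J(1)\ge u(1)^2$, we have $\theta_u\lesssim1$. Take $\theta=c_0\theta_u/\ell$ for a small constant $c_0$, so that $\theta\le1$. Then $J(\theta)\le c_0\ep/\ell$ and $\log(e/\theta)\le2\ell+\log(1/c_0)$. For small enough $c_0$, Lemma \ref{lem:fano} applies. By concavity it gives expected excess risk $\gtrsim\theta\,u(c\theta)\gtrsim\ell^{-2}\theta_uu(\theta_u)$.
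\end{proof}

\end{document}
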